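\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newcommand{\Mimamsa}{{M\={\i}m\={a}\d{m}s\={a}}}
\newcommand{\bMDL}{\mathsf{bMDL}}
\newcommand{\Sf}{\mathsf{S4}}
\newcommand{\Sfi}{\mathsf{S5}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Up}{{\Uparrow}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cless}{\preccurlyeq}

\title{{\Mimamsa} deontic logic: deontic reasoning over the normal extensions of $\Sf$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deontic reasoning over the normal extensions of $\Sf$}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Basic {\Mimamsa} deontic logic takes its deontic axioms from Sanskrit texts, whereas its logic of necessity, $\Sf$, is a choice. We replace $\Sf$ by an arbitrary consistent normal extension and study consequence from finitely many premisses, for formulae without the necessity operator. Using a well-quasi-order on finite frames, we show that only countably many such consequence relations arise, and that each is $\mathsf{coNP}$-complete, even if the extension is undecidable. We also determine which extensions leave the deontic theorems or consequences unchanged, and which tolerate the \'Syena sacrifice.
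\end{abstract}

\section{Introduction}

We determine how far the deontic content of \emph{basic {\Mimamsa} deontic logic} ($\bMDL$) depends on its logic of necessity. Ciabattoni, Freschi, Genco and Lellmann~\cite{CFGL} obtained $\bMDL$ by formalising interpretative principles (\emph{ny\={a}ya}s) of {\Mimamsa}, the school of Indian philosophy concerned with the prescriptions of the Vedas. Its three deontic axioms relate a dyadic obligation operator to a necessity operator $\Box$. The texts supply no theory of $\Box$, and \cite{CFGL} prefers $\Sf$ to $\Sfi$ on grounds of simplicity. Since $\Box$ occurs in every deontic axiom, this choice could affect which obligations follow even from a text that never mentions necessity.

There is much to choose from. The logic $\Sf$ has continuum many normal extensions, among them undecidable and Kripke incomplete ones~\cite{CZ}, and the logic $\bMDL_L$ built on an extension $L$ is conservative over $L$. In this paper we show that little of this variety reaches the \emph{deontic} formulae, those without $\Box$. Let $L$ be any consistent normal extension of $\Sf$, and consider the deontic consequences of finite sets of deontic formulae in $\bMDL_L$.
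\begin{itemize}
\item They are the same as for some finitely axiomatised extension. Hence only countably many deontic consequence relations arise (Thm.~\ref{thm:finite}).
\item For each fixed $L$, deciding them is $\mathsf{coNP}$-complete (Thm.~\ref{thm:conp}). The algorithm uses a finite list of frames depending on $L$, which we do not show how to compute from axioms for $L$.
\item They are those of $\bMDL$ iff $L\subseteq\Sfi$. The deontic theorems are those of $\bMDL$ iff $L$ is contained in one of three particular logics (Thm.~\ref{thm:cons}).
\end{itemize}
The first two results rest on the fact that finite preorders are well-quasi-ordered by maps satisfying only the back condition of a p-morphism (Thm.~\ref{thm:wqo}). As an application, the prescriptions about the \'Syena sacrifice analysed in~\cite{CFGL} are consistent iff $L$ does not contain the McKinsey axiom.

\paragraph{Related work.}
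Later {\Mimamsa} logics either dispense with $\Box$~\cite{LGC} or read it as an $\Sfi$ modality~\cite{vB}. Satisfiability in the basic non-normal logics without aggregation is in $\mathsf{NP}$~\cite{Vardi}, and for monotone logic this survives global assumptions~\cite{HS}. So for $\Sf$ and $\Sfi$ our bound is not new in substance; the new point is that it holds for every $L$.

The closest precedent concerns the normal extensions of $\mathsf{S4.3}$. These are finitely axiomatisable, by a well-quasi-order argument of Fine~\cite{Fine71}, and the consistent ones are $\mathsf{coNP}$-complete~\cite{Spaan}. Over $\Sf$ the usual orders on frames, given by p-morphisms and subreductions, have infinite antichains~\cite{Fine74,CZ}. Cor.~\ref{cor:modal} gives analogues of both results for a fragment of the language, with no restriction on the frames. We have not found our order in the literature. Homomorphic image orders, which keep the forth condition, are studied in~\cite{HR}, and a condition resembling ours occurs for graphs in~\cite{IW}. Techniques taken from elsewhere are credited where they are used.

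\section{Varying the logic of necessity}

Formulae are built from variables with the Boolean connectives, $\Box$, and $\Ob(\varphi/\psi)$, which expresses that $\varphi$ is obligatory under the condition $\psi$. We write $\Diamond$ for $\neg\Box\neg$. A formula is \emph{deontic} if it has no $\Box$, and \emph{alethic} if it has no $\Ob$. Obligations may be nested. A \emph{code} is a finite set of deontic formulae, and a \emph{base} is a consistent normal modal logic $L\supseteq\Sf$ in the alethic language.

\begin{definition}
For a base $L$, the logic $\bMDL_L$ has the rules of modus ponens and necessitation. Its axioms are all substitution instances of members of $L$ and of
\begin{enumerate}[label=(\arabic*)]
\item $(\Box(\varphi\to\psi)\land\Ob(\varphi/\theta))\to\Ob(\psi/\theta)$
\item $\Box(\psi\to\neg\varphi)\to\neg(\Ob(\varphi/\theta)\land\Ob(\psi/\theta))$
\item $(\Box(\psi\leftrightarrow\theta)\land\Ob(\varphi/\psi))\to\Ob(\varphi/\theta)$.
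\end{enumerate}
We write $\A\vdash_L\varphi$ if $\varphi$ follows from $\A$ and the axioms by the two rules. The \emph{deontic part} $D(L)$ is the set of pairs $(\A,\varphi)$ such that $\A$ is a code, $\varphi$ is deontic and $\A\vdash_L\varphi$. A code is \emph{consistent over $L$} if $\A\nvdash_L\bot$.
\end{definition}

Thus $\bMDL$ is $\bMDL_{\Sf}$, and consistency of a code is the \emph{outer consistency} of~\cite{CFGL}. Necessitation may always be applied to assumptions. As usual over $\Sf$, for finite $\A$ we have $\A\vdash_L\varphi$ iff $\vdash_L\Box\bigwedge\A\to\varphi$.

To prove underivability we define obligation from necessity and auxiliary variables, in the manner of Anderson~\cite{Anderson}.

\begin{lemma}\label{lem:int}
Let $\delta$ and $\omega(p,q)$ be alethic formulae, possibly with further variables. Suppose that the schemata (1)--(3), with $\omega$ in place of $\Ob$, are derivable from $\delta$ in $\Sf$. Let $*$ send variables to alethic formulae, commute with $\Box$ and the Boolean connectives, and satisfy $\Ob(\varphi/\psi)^*=\omega(\varphi^*,\psi^*)$. If $\A$ is finite and $\A\vdash_L\varphi$, then $\Box(\delta\land\bigwedge\A^*)\to\varphi^*$ belongs to $L$.
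\end{lemma}

\begin{proof}
The map $*$ turns a derivation of $\varphi$ from $\A$ into a derivation of $\varphi^*$ from $\delta$ and $\A^*$ in $L$. Apply the deduction theorem.\qed
\end{proof}

Taking $\delta=\top$ and $\omega=\bot$ shows that $\bMDL_L$ is conservative over $L$. In particular it is undecidable whenever $L$ is.

A \emph{$\Diamond$-formula} is built from Boolean formulae using $\land$, $\lor$ and $\Diamond$. Its deontic counterpart $\alpha^\circ$ is obtained by recursively replacing each $\Diamond\gamma$ by $\Ob(\gamma^\circ/\gamma^\circ)$.

\begin{lemma}\label{lem:diamond}
For $\Diamond$-formulae $\alpha,\beta$, the formula $\alpha\land\Box\beta$ is $L$-consistent iff $\{\beta^\circ\}\nvdash_L\neg\alpha^\circ$.
\end{lemma}

\begin{proof}
Axiom (2) gives $\Ob(\gamma/\gamma)\to\Diamond\gamma$, so by induction $\vdash_L\gamma^\circ\to\gamma$ for all $\Diamond$-formulae $\gamma$. Hence $\Box\beta\to\neg\alpha\in L$ implies $\{\beta^\circ\}\vdash_L\neg\alpha^\circ$. For the converse use Lem.~\ref{lem:int} with $\delta=\top$ and $\omega(p,q)=\Diamond q\land\Box(q\to p)$, fixing all variables. This $\omega$ satisfies (1)--(3) in $\Sf$, and $\omega(\gamma,\gamma)$ is equivalent to $\Diamond\gamma$.\qed
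\end{proof}

\section{Semantics of the deontic part}

A base need not be complete for any class of Kripke frames. We nevertheless describe its deontic part by finite frames, which need not validate the base.

A \emph{frame} is a non-empty set with a preorder $\le$. A point $u$ \emph{sees} $v$ if $u\le v$, and it sees a set if it sees one of its members. We write $u<v$ if $u\le v$ and $v\not\le u$, and put
\[
\up u=\{v\mid u\le v\},\qquad \Up u=\{v\mid u<v\},\qquad C(u)=\up u\setminus\Up u .
\]
The \emph{cluster} $C(u)$ is \emph{final} if $\Up u=\emptyset$. For a finite frame $F$, let $\mu(F)$ be the least size of a final cluster. The frame consisting of one cluster with $n$ points is $\mathsf{C}_n$. A \emph{pointed frame} $(F,x)$ is a finite frame with a distinguished point, not necessarily a root.

\begin{definition}
A partial map $f$ from a frame $G$ to a frame $F$ is a \emph{back map} if, whenever $f(u)\le y$, there is $v\ge u$ with $f(v)=y$. For pointed frames we write $(F,x)\cless(G,w)$ if there is a total back map $f:G\to F$ with $x\in f[\up w]$.
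\end{definition}

A back map need not preserve $\le$. Composing back maps shows that $\cless$ is a quasi-order. Two partial maps are \emph{compatible} if they agree wherever both are defined. Unions of pairwise compatible back maps are back maps, and so are restrictions of back maps to sets $\up u$.

For a finite frame $F$ take variables $p_y$ for $y\in F$, and form the $\Diamond$-formula
\[
\delta_F\;=\;\bigvee_{y}p_y\;\land\;\bigwedge_{y\ne z}\neg(p_y\land p_z)\;\land\;\bigwedge_{y\le z}(\neg p_y\lor\Diamond p_z).
\]
Let $I(L)$ be the class of pointed frames $(F,x)$ such that $p_x\land\Box\delta_F$ is $L$-consistent.

\begin{lemma}\label{lem:I}
The class $I(L)$ is downward closed under $\cless$. If $F$ validates $L$, then $(F,x)\in I(L)$. For $F=\mathsf{C}_n$ the converse holds as well.
\end{lemma}

\begin{proof}
Let $f$ witness $(F,x)\cless(G,w)$, and let $\sigma$ substitute $\bigvee\{p_v\mid f(v)=y\}$ for $p_y$. Then $\Sf$ proves $\delta_G\to\sigma\delta_F$ and $p_w\land\delta_G\to\Diamond\sigma p_x$. So it proves $p_w\land\Box\delta_G\to\Diamond\sigma(p_x\land\Box\delta_F)$, which gives the first claim. For the second, make $p_y$ true exactly at $y$.

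If $(\mathsf{C}_n,x)\in I(L)$, then the Lindenbaum algebra of $L$ under the assumption $\delta_{\mathsf{C}_n}$ is non-trivial. In it the $p_y$ partition the unit and satisfy $\Diamond p_y=1$. They generate a subalgebra isomorphic to the algebra of subsets of $\mathsf{C}_n$, which therefore validates $L$.\qed
\end{proof}

\begin{definition}
Let $\Sigma$ be a finite set of deontic formulae closed under subformulae. A \emph{type} is a subset of $\Sigma$ that respects the Boolean connectives; it gives a truth value to each Boolean combination of members of $\Sigma$. The \emph{demands} of a type $t$ are the following formulae, for $\Ob(\alpha/\beta)\in t$ and $\Ob(\alpha'/\beta')\in\Sigma$:
\begin{align}
(\alpha\land\alpha')\lor\neg(\beta\leftrightarrow\beta')&\qquad\text{if }\Ob(\alpha'/\beta')\in t,\tag{D}\\
(\alpha\land\neg\alpha')\lor\neg(\beta\leftrightarrow\beta')&\qquad\text{if }\Ob(\alpha'/\beta')\notin t.\tag{M}
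\end{align}
A \emph{labelling} of a finite frame gives each point $y$ a type $t_y$ so that every demand of $t_y$ is \emph{met}, that is, made true, by some $t_z$ with $z\ge y$. It is a labelling \emph{for $\A$} if $\A\subseteq t_y$ for all $y$.
\end{definition}

The demands express the failure of a premiss of the rules $\mathsf{D}_2$ and $\mathsf{Mon}$ in the sequent calculus of~\cite{CFGL}. In (D) the two obligations may coincide, and the demand is then equivalent to $\alpha$.

\begin{theorem}[Soundness and Completeness]\label{thm:sem}
Let $\A$ be a code, $\varphi$ a deontic formula, and $\Sigma$ the set of their subformulae. Then $\A\nvdash_L\varphi$ iff some $(F,x)\in I(L)$ has a labelling for $\A$ with $\varphi\notin t_x$.
\end{theorem}

\begin{proof}
Suppose that such a labelling exists. For a Boolean combination $\gamma$ of members of $\Sigma$, let $\gamma^\flat$ be the disjunction of those $p_y$ for which $t_y$ makes $\gamma$ true. We reason in $\Sf$ from $\delta_F$. Then $\flat$ commutes with the Boolean connectives, and $p_y\to\Diamond d^\flat$ holds for each demand $d$ of $t_y$. Put
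\[
\omega(p,q)=\bigvee_{\Ob(\alpha/\beta)\in\Sigma}\bigl(\Ob(\alpha/\beta)^\flat\land\Box(\alpha^\flat\to p)\land\Box(\beta^\flat\leftrightarrow q)\bigr).
\]
Schemata (1) and (3) hold for each disjunct. A failure of (2), through the disjuncts for $\Ob(\alpha/\beta)$ and $\Ob(\alpha'/\beta')$, would give both $\Diamond d^\flat$ and $\Box\neg d^\flat$ for their demand $d$ of kind (D). So (2) holds too.

Moreover $\omega(\alpha'^\flat,\beta'^\flat)$ is equivalent to $\Ob(\alpha'/\beta')^\flat$ whenever $\Ob(\alpha'/\beta')\in\Sigma$. From right to left use the disjunct for this very formula, and from left to right use the demands of kind (M). Put $p^*=p^\flat$ for the variables in $\Sigma$. By induction $\gamma^*\leftrightarrow\gamma^\flat$ for all $\gamma\in\Sigma$, so $\delta_F$ yields $\A^*$ and $p_x\to\neg\varphi^*$. If $\A\vdash_L\varphi$, then Lem.~\ref{lem:int} gives $\Box\delta_F\to\neg p_x\in L$, contrary to $(F,x)\in I(L)$.

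For the converse we use a variant of the selective filtration of Fine and Zakharyaschev~\cite{Fine85,CZ}. Suppose $\A\nvdash_L\varphi$. Let $W$ be the set of maximal $\bMDL_L$-consistent sets containing $\Box\bigwedge\A$, with the canonical preorder for $\Box$. Then $\Diamond\gamma\in w$ iff $\gamma\in v$ for some $v\ge w$ in $W$. Call the sets $\{w\in W\mid\gamma\in w\}$ \emph{definable}. Put
\[
t(w)=w\cap\Sigma,\qquad S(w)=\{t(v)\mid v\ge w\},\qquad U_n=\{w\mid |S(w)|\le n\}.
\]
Each $U_n$ is definable and upward closed. If $d$ is a demand of $t(w)$, then $\Box\neg d\in w$ would contradict axioms (3) and (2), or (3) and (1). So $d$ is met by a member of $S(w)$.

We construct finite families $\emptyset=\mathcal{B}_0\subseteq\mathcal{B}_1\subseteq\cdots$ of \emph{blocks}. The blocks in $\mathcal{B}_n$ are disjoint non-empty definable subsets of $U_n$, on each of which $t$ and $S$ are constant, and they satisfy:
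\begin{enumerate}[label=(\roman*)]
\item if $w\in U_n$ and $\tau\in S(w)$, then $w$ sees a block of type $\tau$ in $\mathcal{B}_n$;
\item if $B\in\mathcal{B}_n$ and $\tau\in S(B)$, then some block of type $\tau$ in $\mathcal{B}_n$ is seen by every point of $B$.
\end{enumerate}
Given $\mathcal{B}_n$, let $e(w)$ be the set of its blocks seen by $w$. For $w\in U_{n+1}\setminus U_n$, all $v\ge w$ outside $U_n$ have $S(v)=S(w)$. Call $w$ \emph{stable} if they all have $e(v)=e(w)$ as well; they are then stable themselves. Stability is definable, and by minimising $e$ every point of $U_{n+1}\setminus U_n$ sees a stable point. The new blocks are the classes of stable points with equal values of $(t,S,e)$.

Let $B$ be a new block and $\tau\in S(B)$. If $e(B)$ contains a block of type $\tau$, every point of $B$ sees it. Otherwise, by (i), no point of $B$ sees a point of type $\tau$ in $U_n$. So each sees one outside $U_n$, which lies in the block with values $(\tau,S(B),e(B))$. This proves (ii) for $\mathcal{B}_{n+1}$, and (i) follows by passing to a stable point.

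For large $n$ we have $U_n=W$. Let $F=\mathcal{B}_n$, with $B\le B'$ iff every point of $B$ sees $B'$. This is a preorder, and by (ii) the types of the blocks form a labelling for $\A$. Some $w\in W$ omits $\varphi$, so by (i) the type of some block $x$ omits $\varphi$.

Finally, enumerate the blocks and add each remaining point of $W$ to the first block it sees. The enlarged blocks are definable and partition $W$. If $B\le B'$, every point of the enlarged $B$ sees $B'$. Substituting their defining formulae for the variables $p_B$ turns $p_x\land\Box\delta_F$ into a member of the points of $x$. Hence $(F,x)\in I(L)$.\qed
\end{proof}

\begin{corollary}\label{cor:inv}
For bases $L,L'$ we have $D(L)\subseteq D(L')$ iff $I(L')\subseteq I(L)$.
\end{corollary}

\begin{proof}
From right to left use Thm.~\ref{thm:sem}. For the other direction, Lem.~\ref{lem:diamond} shows that $(F,x)\in I(L)$ iff $\{\delta_F^\circ\}\nvdash_L\neg p_x$.\qed
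\end{proof}

\section{A well-quasi-order on finite frames}

We now show that every infinite sequence of pointed frames has a term that is $\cless$ a later term. First we reduce $\cless$ to a local condition. Let $F$ be a finite frame and $x\in F$. A \emph{copy of $x$} in a subset $U$ of an arbitrary frame is a back map to $F$ whose domain is a finite subset of $U$ and whose range contains $x$. The \emph{size} of a partial map is the size of its domain. Define recursively
\[
s(x)=|C(x)|+\sum_{y>x}s(y).
\]

\begin{lemma}\label{lem:size}
Every copy $f$ of $x$ contains a copy of $x$ of size at most $s(x)$. The latter has the form $f_0\cup\bigcup_{y>x}f_y$ where, for some $u\in\dom f$, the map $f_0$ is a bijection from a subset of $C(u)$ onto $C(x)$, and $f_y$ is a copy of $y$ in $\up u$ of size at most $s(y)$.
\end{lemma}

\begin{proof}
By induction on $|\Up x|$. Take $u$ maximal among the points mapped into $C(x)$. Every point of $C(x)$ has a preimage in $\up u$, which lies in $C(u)$ by maximality. This gives $f_0$. For $y>x$, the restriction of $f$ to $\up u$ is a copy of $y$, and the induction hypothesis gives $f_y$. The union is a back map.\qed
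\end{proof}

\begin{lemma}\label{lem:local}
$(F,x)\cless(G,w)$ iff $\up w$ contains a copy of $x$ and $\mu(F)\le\mu(G)$.
\end{lemma}

\begin{proof}
A map witnessing $\cless$ restricts to a copy of $x$ in $\up w$. It sends each final cluster of $G$ onto an upward closed subset of $F$, so $\mu(F)\le\mu(G)$. Conversely, take a copy $f$. Extend it by mapping each final cluster of $G$ that misses $\dom f$ onto a smallest final cluster of $F$. Now every point $u$ outside the domain sees some $v$ in the domain, and we put $f(u)=f(v)$.\qed
\end{proof}

Fix an ultraproduct $\GG$ of finite frames over a non-principal ultrafilter on $\mathbb{N}$. It is a frame, and it is $\aleph_1$-saturated: a countable set of first-order conditions on one point, with parameters, is satisfiable in $\GG$ if each finite subset is~\cite{CK}. We shall show that each point of $\GG$ has a first-order property such that all points of finite frames with this property have copies above it. To combine copies, we require them to avoid any given finite set, apart from finitely many exceptional points. These play the role of the kernel of a sunflower, or of Pouzet's kernel of a relational structure~\cite{Fraisse}.

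\begin{definition}
A \emph{test} is a first-order formula $\xi$ in the language $\{\le\}$ with one free variable, together with a finite set $K\subseteq\GG$ containing its parameters. For a finite frame $F$ and a map $g:K\to F$, let $\xi^g$ be the set of points of $F$ that satisfy $\xi$ when each $c\in K$ is read as $g(c)$.

A set $U\subseteq\GG$ \emph{serves} the test if, for all such $F$ and $g$, all $y\in\xi^g$ and all finite $Z\subseteq\GG\setminus K$, there is a copy of $y$ in $U\setminus Z$ compatible with $g$. A point $w\in\GG$ is \emph{good} if it satisfies a test served by $\up w$, and \emph{bad} otherwise.
\end{definition}

Suppose that $U$ serves a test $\xi$. We use three observations.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item $U$ still serves it when $K$ is enlarged: add the new points to $Z$.
\item By (S1), the tests served by $U$ are closed under finite disjunctions, including the empty one.
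\item Given $F$, $g$ and $Z$, there is a single finite back map with domain in $U\setminus Z$, compatible with $g$, whose range contains all of $\xi^g$. Indeed, choose copies one after another, each avoiding $Z$ and the points outside $K$ already used. They overlap only in $K$, where they agree with $g$.
\end{enumerate}

\begin{lemma}[Covering Lemma]\label{lem:cover}
Let $w_0\le w_1\le\cdots$ be points of $\GG$, and let $P\subseteq\GG$ be first-order definable without parameters. Suppose that all points of $P\cap\bigcap_m\Up w_m$ are good. Then there are a test $\xi$ served by every $\Up w_m$, and an index $n$, such that all points of $P\cap\Up w_n$ satisfy $\xi$.
\end{lemma}

\begin{proof}
Let $M$ be a countable elementary substructure of $\GG$ containing all $w_m$. Let $\Xi$ be the countable set of tests with $K\subseteq M$ that are served by every $\Up w_m$. We claim that each $u\in P\cap\bigcap_m\Up w_m$ satisfies a test in $\Xi$.

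As $u$ is good, it satisfies a test $\zeta$, with parameter set $K$, that is served by $\up u$. Let $K_0=K\cap M$, and obtain $\zeta_0$ by existentially quantifying the parameters in $K\setminus M$. Then $u$ satisfies $\zeta_0$. To see that $\Up w_m$ serves $\zeta_0$ with parameter set $K_0$, fix $g_0:K_0\to F$ and $y\in\zeta_0^{g_0}$. Extend $g_0$ to $g:K\to F$ with $y\in\zeta^g$. For each $l$ consider the statement
\begin{quote}
if $z_1,\dots,z_l\notin K_0$, then $\Up w_m\setminus\{z_1,\dots,z_l\}$ contains a copy of $y$ compatible with $g_0$.
\end{quote}
By Lem.~\ref{lem:size} only copies of size at most $s(y)$ matter, so this is a first-order condition on $z_1,\dots,z_l$ with parameters in $M$. It holds in $\GG$ for all $z_1,\dots,z_l\in M$, because points of $M\setminus K_0$ lie outside $K$, and $\up u\subseteq\Up w_m$ serves $\zeta$. As $M$ is elementary, it holds for all $z_1,\dots,z_l\in\GG$. So $\zeta_0\in\Xi$, proving the claim.

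Thus no point lies in $P$ and in every $\Up w_m$ while failing all tests in $\Xi$. By saturation, finitely many of these conditions are already unsatisfiable. Take for $n$ a bound on the indices that occur, and for $\xi$ the disjunction of the tests that occur, using (S2).\qed
\end{proof}

\begin{lemma}\label{lem:step}
If all points of $\Up w$ are good, then so is $w$.
\end{lemma}

\begin{proof}
Apply Lem.~\ref{lem:cover} to the constant sequence $w$ and $P=\GG$. We obtain a test $\xi$, with parameter set $K$, that is served by $\Up w$ and true throughout $\Up w$. Let $\zeta(v)$ say that all points of $\Up v$ satisfy $\xi$. If $C(w)$ is a finite set $\{c_1,\dots,c_r\}$, add it to $K$ and let $\zeta(v)$ also say that $C(v)=\{c_1,\dots,c_r\}$. Then $w$ satisfies $\zeta$.

Let $F$, $g$, $Z$ and $y\in\zeta^g$ be given. By (S3) there is a finite back map in $\Up w\setminus Z$, compatible with $g$, whose range contains $\Up y$. If $C(w)$ is finite, extend this map by the restriction of $g$ to $C(w)$, which has range $C(y)$. Otherwise extend it by a bijection from a subset of $C(w)\setminus(K\cup Z)$ onto $C(y)$. In both cases we get a copy of $y$ in $\up w\setminus Z$ compatible with $g$. So $\up w$ serves $\zeta$.\qed
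\end{proof}

Since $\GG$ may have infinite ascending chains, we cannot conclude by induction. But such a chain itself provides room for copies.

\begin{lemma}\label{lem:good}
Every point of $\GG$ is good.
\end{lemma}

\begin{proof}
Suppose not. For a bad point $v$, let $k(v)\in\mathbb{N}\cup\{\infty\}$ be the supremum of the sizes of the clusters of bad points in $\up v$. Choose a bad $v$ for which $k=k(v)$ is least. Then $k(v')=k$ for all bad $v'\ge v$. By Lem.~\ref{lem:step}, every bad point has a bad point strictly above it. So there are bad points
\[
v\le w_0<w_1<w_2<\cdots\qquad\text{with}\qquad |C(w_m)|\ge\min(k,m).
\]
Call a point of any frame \emph{big} if $k$ is finite and its cluster has more than $k$ elements. This is a first-order property, and all big points of $\up v$ are good. By Lem.~\ref{lem:cover} there are an index $n$ and a test $\xi$, with parameter set $K$, that is served by every $\Up w_m$ and true of all big points of $\Up w_n$.

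Let $\zeta(u)$ say that all big points of $\up u$ satisfy $\xi$. Since $w_n$ is bad, no point of $C(w_n)$ is big, so $w_n$ satisfies $\zeta$. We show that $\up w_n$ serves $\zeta$, which is a contradiction.

Let $F$, $g$, $Z$ and $y\in\zeta^g$ be given. List the clusters in $\up y$ whose points are not big as $E_1,\dots,E_r$, so that $E_i$ sees $E_j$ only if $i\le j$. Choose $m\ge\max(n,|F|)$ such that the clusters of $w_{m+1},\dots,w_{m+r}$ miss the finite set $K\cup Z$. We have $|E_i|\le\min(k,|F|)\le|C(w_{m+i})|$, so we can map a subset of $C(w_{m+i})$ bijectively onto $E_i$. By (S3) there is a finite back map in $\Up w_{m+r}\setminus Z$, compatible with $g$, whose range contains all big points of $\up y$.

Take the union of these maps, whose domains are disjoint. A point of $C(w_{m+i})$ sees preimages of all points of $E_j$ for $j\ge i$, and of all big points of $\up y$. So the union is a back map. It is a copy of $y$ in $\up w_n\setminus Z$ compatible with $g$.\qed
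\end{proof}

\begin{theorem}\label{thm:wqo}
The pointed frames are well-quasi-ordered by $\cless$.
\end{theorem}

\begin{proof}
Let $(F_i,x_i)_{i\in\mathbb{N}}$ be a sequence. Passing to a subsequence, we may assume that $\mu(F_i)$ is non-decreasing. Let $\GG$ be a non-principal ultraproduct of the $F_i$, and let $w$ be the class of $(x_i)_i$. By Lem.~\ref{lem:good}, $w$ satisfies a test $\xi$ served by $\up w$. By {\L}o\'s's theorem there are $i$ and $g:K\to F_i$ with $x_i\in\xi^g$. So $\up w$ contains a copy of $x_i$. This is a first-order property of $w$, and hence $\up x_j$ contains a copy of $x_i$ for some $j>i$. By Lem.~\ref{lem:local}, $(F_i,x_i)\cless(F_j,x_j)$.\qed
\end{proof}

In a well-quasi-order every upward closed class is generated by finitely many elements. So by Lem.~\ref{lem:I} each base $L$ has a finite set $\HH(L)$ of \emph{obstructions} such that
\[
(G,w)\in I(L)\quad\text{iff}\quad\text{there is no }(F,x)\in\HH(L)\text{ with }(F,x)\cless(G,w).
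\]

\begin{theorem}\label{thm:finite}
Every base $L$ contains a finitely axiomatised base $L_0$ with $D(L_0)=D(L)$. There are only countably many deontic parts, and no infinite strictly increasing sequence of them.
\end{theorem}

\begin{proof}
Let $L_0$ extend $\Sf$ by the axioms $\neg(p_x\land\Box\delta_F)$ for $(F,x)\in\HH(L)$. Then $L_0\subseteq L$, so $I(L)\subseteq I(L_0)$. As $I(L_0)$ is downward closed and misses $\HH(L)$, equality holds. Cor.~\ref{cor:inv} gives $D(L_0)=D(L)$, and countability follows. A strictly increasing sequence of deontic parts would give a strictly decreasing sequence of downward closed classes, which a well-quasi-order does not have.\qed
\end{proof}

\section{Complexity and Conservativity}

\subsection{Deciding deontic consequence}

The obstructions make membership in $I(L)$ easy to check. It remains to find small labellings without creating an obstruction. We use the following theorem, in the way familiar from the method of representative sets~\cite{Monien}.

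\begin{theorem}[Frankl~\cite{Frankl}]\label{thm:frankl}
Let $A_1,\dots,A_m$ be sets of size at most $a$ and $B_1,\dots,B_m$ sets of size at most $b$. If $A_i\cap B_i=\emptyset$ for all $i$ and $A_i\cap B_j\ne\emptyset$ for all $i<j$, then $m\le\binom{a+b}{a}$.
\end{theorem}

\begin{lemma}\label{lem:small}
For every base $L$ there is a constant $h$ such that the frame in Thm.~\ref{thm:sem} can be chosen with at most $N(N+1)^h+N$ points, where $N=2|\Sigma|^2+1$.
\end{lemma}

\begin{proof}
Let $(G,w)\in I(L)$ have a labelling for $\A$ with $\varphi\notin t_w$. Put $V=\up w$, and let $\HH_0$ consist of the $(F,x)\in\HH(L)$ with $\mu(F)\le\mu(G)$. By Lem.~\ref{lem:local}, $V$ contains no copy of $x$ for $(F,x)\in\HH_0$. Let $b$ bound $|F|$ and $s(y)$ for all frames $F$ occurring in $\HH(L)$ and all $y\in F$.

A \emph{query} is a triple $(F,y,g)$, where $F$ occurs in $\HH_0$, $y\in F$, and $g$ is a partial map from $V$ to $F$ of size at most $b$. The \emph{profile} $P(v)$ of $v\in V$ is the set of queries for which $\up v$ contains a copy of $y$ compatible with $g$. Clearly $v\le v'$ implies $P(v)\supseteq P(v')$.

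\smallskip\noindent\emph{Step 1: chains of profiles are short.}
Let $P(v_1)\supsetneq\cdots\supsetneq P(v_{m+1})$. Choose queries $(F_i,y_i,g_i)\in P(v_i)\setminus P(v_{i+1})$, witnessed by copies $f_i$ in $\up v_i$ of size at most $b$. If $i<j$ and $(F_i,y_i)=(F_j,y_j)$, then $f_j$ is incompatible with $g_i$, since the $i$th query is not in $P(v_j)$. Let $B_i$ be the graph of $f_i$, and put
\[
A_i=\{(u,z)\in\dom g_i\times F_i\mid z\ne g_i(u)\}.
\]
By Thm.~\ref{thm:frankl}, at most $\binom{b^2+b}{b}$ indices share the same $(F_i,y_i)$. So $m\le h$ for a constant $h$ depending only on $\HH(L)$.

\smallskip\noindent\emph{Step 2: enlarging the preorder.}
Fix a linear order of the clusters of $V$ extending $\le$. Put $v\trianglelefteq v'$ if $P(v)\supsetneq P(v')$, or if $P(v)=P(v')$ and $C(v)$ is not later than $C(v')$. This preorder contains $\le$ and has the same clusters. Our types therefore form a labelling of $(V,\trianglelefteq)$. We claim:
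\begin{quote}
Let $(F,y,g)$ be a query with $g$ of size at most $b-s(y)$. If $\{u\mid v\trianglelefteq u\}$ contains a $\trianglelefteq$-copy of $y$ compatible with $g$, then $(F,y,g)\in P(v)$.
\end{quote}
The proof is by induction on $|\Up y|$. By Lem.~\ref{lem:size} for $(V,\trianglelefteq)$, we may assume that the copy is $f_0\cup\bigcup_{z>y}f_z$, where $f_0$ is defined on part of a cluster $C(u)$ with $v\trianglelefteq u$. We replace the $f_z$ one at a time. When treating $z$, let $g'$ be the union of $g$, $f_0$ and the current maps $f_{z'}$ for $z'\ne z$. It has size at most $b-s(z)$ and is compatible with $f_z$. By the induction hypothesis $(F,z,g')\in P(u)$. So we can replace $f_z$ by a $\le$-copy of $z$ in $\up u$ that is compatible with $g'$ and has size at most $s(z)$. At the end we have a $\le$-copy of $y$ in $\up u$ compatible with $g$. Thus $(F,y,g)\in P(u)\subseteq P(v)$, as claimed.

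Taking $g$ empty shows that $(V,\trianglelefteq)$ contains no copy of $x$ for $(F,x)\in\HH_0$. Neither does any of its subframes.

\smallskip\noindent\emph{Step 3: selecting points.}
Let $d$ range over $\neg\varphi$ and all demands, at most $N$ formulae in total. For each profile $P$, if a point with profile $P$ meets $d$, let $u(P,d)$ be a $\trianglelefteq$-greatest such point. If a point with profile strictly contained in $P$ meets $d$, let $P_d$ be one such profile. Close $\{P(w)\}$ under the operations $P\mapsto P_d$. By Step~1 this gives at most $(N+1)^h$ profiles. Let $V'$ be the subframe of $(V,\trianglelefteq)$ formed by their points $u(P,d)$.

A demand $d$ of $v\in V'$ is met by some $v'\in V$ with $v\trianglelefteq v'$. If $P(v')=P(v)$, then $v\trianglelefteq u(P(v),d)$, and otherwise $v\trianglelefteq u(P(v)_d,d)$. So $V'$ inherits a labelling, and $\varphi$ is false at $w'=u(P(w),\neg\varphi)$.

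From a smallest final cluster of $G$ keep one point for each demand met there, and at least one point. This is a labelled cluster $E$ of size at most $\min(N,\mu(G))$. Let $G'$ be the disjoint union of $V'$ and $E$. No member of $\HH_0$ is $\cless(G',w')$, by Step~2. No other obstruction is, because $\mu(G')\le\mu(G)$. Hence $(G',w')\in I(L)$.\qed
\end{proof}

\begin{theorem}\label{thm:conp}
For every fixed base $L$, the deontic part $D(L)$ is $\mathsf{coNP}$-complete.
\end{theorem}

\begin{proof}
To verify $\A\nvdash_L\varphi$, guess a pointed frame of the size given by Lem.~\ref{lem:small} and a labelling as in Thm.~\ref{thm:sem}. Check that none of the finitely many obstructions lies below it. By Lem.~\ref{lem:size} and~\ref{lem:local}, this requires only comparing the values of $\mu$ and inspecting partial maps of bounded size. The time is polynomial in $|\Sigma|$.

For hardness, $\bMDL_L$ is conservative over the consistent logic $L$. So its Boolean theorems are exactly the tautologies.\qed
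\end{proof}

The results so far have a consequence that does not mention obligations.

\begin{corollary}\label{cor:modal}
Consider the formulae $\alpha\land\Box\beta$, where $\alpha$ and $\beta$ are $\Diamond$-formulae. For every fixed base $L$, their $L$-consistency problem is $\mathsf{NP}$-complete. Every base axiomatised over $\Sf$ by negations of such formulae is finitely axiomatisable.
\end{corollary}

\begin{proof}
The translation $\circ$ fixes Boolean formulae and increases the number of subformulae at most linearly. So the first claim follows from Lem.~\ref{lem:diamond} and the preceding proof. For the second, take $L_0\subseteq L$ from Thm.~\ref{thm:finite}. By Lem.~\ref{lem:diamond} it contains all the axioms of $L$.\qed
\end{proof}

The restriction on $\beta$ matters. For rooted $F$, adding to $\delta_F$ the conjuncts $p_y\to\neg\Diamond p_z$ for $y\not\le z$ gives the frame formulae of~\cite{Fine74}, which distinguish continuum many bases. Hence Thm.~\ref{thm:finite} and~\ref{thm:conp} both fail if codes may contain $\Box$.

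\subsection{Bases that change nothing}

Let $\kappa(L)\in\mathbb{N}\cup\{\infty\}$ be the supremum of the $n$ such that $\mathsf{C}_n$ validates $L$. By p-morphisms, $\mathsf{C}_n$ validates $L$ iff $n\le\kappa(L)$. Thus $\kappa(L)=\infty$ iff $L\subseteq\Sfi$. Let $\mathsf{C}_n^+$ be $\mathsf{C}_n$ with one new point strictly above it, and let $\Sfi^+$ be the logic of all the frames $\mathsf{C}_n^+$.

Recall that $\mathsf{Grz.3}$ is the logic of the finite linear orders. We use two results of Maksimova and Segerberg, see~\cite{CZ}: a base not contained in $\mathsf{Grz.3}$ has finite depth, and a base of finite depth has the finite model property.

\begin{theorem}\label{thm:cons}
Let $L$ be a base.
\begin{enumerate}
\item $D(L)=D(\Sf)$ iff $L\subseteq\Sfi$.
\item A code $\A$ is consistent over $L$ iff some $\mathsf{C}_n$ with $n\le\kappa(L)$ has a labelling for $\A$.
\item $\bMDL_L$ and $\bMDL$ have the same deontic theorems iff $L$ is contained in $\Sfi$, in $\Sfi^+$ or in $\mathsf{Grz.3}$.
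\end{enumerate}
\end{theorem}

\begin{proof}
1. The class $I(\Sf)$ contains all pointed frames. Any bijection from $\mathsf{C}_{|F|}$ to $F$ is a back map. So by Lem.~\ref{lem:I}, $I(L)$ contains all pointed frames iff $\kappa(L)=\infty$. Apply Cor.~\ref{cor:inv}.

2. Sufficiency follows from Lem.~\ref{lem:I} and Thm.~\ref{thm:sem}. Conversely, let $(F,x)\in I(L)$ have a labelling for $\A$. A smallest final cluster $E$ of $F$ inherits a labelling. Since $\up x$ contains a final cluster, Lem.~\ref{lem:local} gives $(E,y)\cless(F,x)$ for $y\in E$. So $|E|\le\kappa(L)$ by Lem.~\ref{lem:I}.

3. Suppose that $L$ is contained in none of the three logics. Then it has finite depth and the finite model property. A finite frame with a cluster of size $n$ has $\mathsf{C}_n$ or $\mathsf{C}_n^+$ as a p-morphic image of a generated subframe. So the clusters of finite $L$-frames have bounded size. Hence, for some $n$, no finite $L$-frame has distinct points $u_1\le\cdots\le u_n$. Take satisfiable, pairwise incompatible Boolean formulae $q_1,\dots,q_n$. The formula
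\[
\alpha=q_1\land\Diamond(q_2\land\Diamond(\cdots\land\Diamond q_n))
\]
is $\Sf$-consistent but not $L$-consistent. By Lem.~\ref{lem:diamond}, $\neg\alpha^\circ$ is a new deontic theorem.

Now let $L$ be contained in one of the three logics. The linear order with $n+1$ points is the image of $\mathsf{C}_{n+1}$ and of $\mathsf{C}_n^+$ under bijective back maps. So in each case $I(L)$ contains all pointed finite linear orders. Let $\varphi$ be a deontic non-theorem of $\bMDL$, and let $T$ be the set of types of a labelling that refutes it. It suffices to refute $\varphi$ by a labelling of a linear order.

We build levels $0,1,2,\dots$ from the top downwards, ordering each level arbitrarily. Level $j$ has one point for each $t\in T$. Its type $t^j$ will agree with $t$ on all formulae of $\Ob$-depth at most $j$. It takes the values of the variables from $t$. In $t^0$ all obligations are false, so there are no demands.

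Suppose that levels $0,\dots,j$ are built. For $o=\Ob(\alpha/\beta)$ and $o'=\Ob(\alpha'/\beta')$ in $\Sigma$, write $o\rightsquigarrow o'$ if $(\alpha\to\alpha')\land(\beta\leftrightarrow\beta')$ is true at all points built so far. This relation is reflexive and transitive. Put $o'\in t^{j+1}$ iff $o\rightsquigarrow o'$ for some $o\in t$ of depth at most $j+1$.

A demand of $t$ arising from two obligations of depth at most $j+1$ is met by a member of $T$, and hence at level $j$. For kind (M), this and reflexivity show that $t^{j+1}$ agrees with $t$ up to depth $j+1$. The demands of $t^{j+1}$ of kind (M) are met at earlier levels, by transitivity of $\rightsquigarrow$. For kind (D), let $o_1\rightsquigarrow o_1'$ and $o_2\rightsquigarrow o_2'$ with $o_1,o_2\in t$ of depth at most $j+1$. A point of level $j$ meets the demand for $o_1,o_2$, and it therefore meets the demand for $o_1',o_2'$.

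Stopping at the depth of $\varphi$ gives the required labelling.\qed
\end{proof}

\section{Applications to Indology}

The results above say how much prescriptive texts, formalised as codes, can reveal about necessity.

\begin{example}\label{ex:rites}
The Vedas prescribe different rites to people with different desires. Suppose that $n$ rites $a_1,\dots,a_n$ exclude each other, and that $a_i$ is prescribed under the desire $d_i$:
\[
\A_n=\{\Ob(a_i/d_i)\mid 1\le i\le n\}\cup\{\neg(a_i\land a_j)\mid i\ne j\}.
\]
Each $a_i$ is equivalent to a demand, so a labelling for $\A_n$ needs $n$ points. There is one on $\mathsf{C}_n$, in which the $i$th point makes only the variables $a_i$ and $d_i$ true. By Thm.~\ref{thm:cons}, $\A_n$ is consistent over $L$ iff $n\le\kappa(L)$. Hence two bases have the same consistent codes iff they have the same value of $\kappa$.
\end{example}

An interpreter who regards all the codes $\A_n$ as consistent must therefore choose a base between $\Sf$ and $\Sfi$, the two candidates named in~\cite{CFGL}. Within this interval no judgement about the deontic consequences of a code can favour one base over another.

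\subsection*{The \'Syena controversy over an arbitrary base}

The Vedas forbid harming living beings, yet they prescribe the \'Syena sacrifice to someone who desires to harm an enemy. The formalisation in~\cite{CFGL} is the code
\[
\mathcal{S}=\{\,\mathtt{hrm\_en}\to\mathtt{hrm},\;\;\mathtt{sy}\to\mathtt{hrm\_en},\;\;\Ob(\neg\mathtt{hrm}/\top),\;\;\Ob(\mathtt{sy}/\mathtt{des\_hrm\_en})\,\}.
\]
The m-models of~\cite{CFGL} give each point $u$ of a frame a set $\eta(u)$ of pairs $(X,Y)$ of subsets of $\up u$. For fixed $Y$, the sets $X$ are closed under supersets within $\up u$, and any two of them, equal or not, intersect. The formula $\Ob(\varphi/\psi)$ holds at $u$ if the truth sets of $\varphi$ and $\psi$, restricted to $\up u$, form such a pair. Prabh\={a}kara's solution of the controversy is explained there by a \emph{Vedic state}, in which every applicable obligation is fulfilled. We take this to mean that $u\in Y$ implies $u\in X$ for all $(X,Y)\in\eta(u)$.

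\begin{theorem}
For a base $L$ the following are equivalent:
\begin{enumerate}
\item $\mathcal{S}$ is consistent over $L$.
\item $L$ does not contain the McKinsey axiom $\Box\Diamond p\to\Diamond\Box p$.
\item $\mathcal{S}$ holds throughout an m-model that has a Vedic state and whose frame validates $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\to2$: By axiom (2), $\mathcal{S}$ yields $\Diamond\neg\mathtt{hrm}$ and $\Diamond\mathtt{sy}$. Hence it yields $\Box\Diamond\neg\mathtt{hrm}$ and $\Box\Diamond\mathtt{hrm}$, contradicting an instance of the McKinsey axiom.

$2\to3$: The formula $\Box\Diamond p\land\Box\Diamond\neg p$ is $L$-consistent. Substituting $p$ and $\neg p$ for the variables of $\delta_{\mathsf{C}_2}$ and using Lem.~\ref{lem:I} shows that $\mathsf{C}_2=\{u,v\}$ validates $L$. Make all variables true exactly at $v$, and put
\[
\eta(u)=\eta(v)=\{(X,\{u,v\})\mid u\in X\}\cup\{(X,\{v\})\mid v\in X\}.
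\]
Then $\mathcal{S}$ holds at both points, and $u$ is a Vedic state.

$3\to1$: All axioms of $\bMDL_L$ hold throughout such a model, and the rules preserve this property.\qed
\end{proof}

So Prabh\={a}kara's solution is available over every base that tolerates the \'Syena at all. The theorem also shows that comparing deontic theorems is not enough to judge a base. The logics $\mathsf{S4.1}$ and $\mathsf{Grz}$ lie below $\mathsf{Grz.3}$ and so add no deontic theorem, but both make the \'Syena contradictory.

\begin{remark}
The agreement between $\Sf$ and $\Sfi$ persists if further \emph{ny\={a}ya}s are added as $\Box$-free axiom schemata. Given a code, take the algebra of deontic formulae modulo equivalence derivable from it in the extended logic over $\Sf$. Put $\Box a=1$ if $a=1$, and $\Box a=0$ otherwise. This algebra validates $\Sfi$, axioms (1)--(3) and the new schemata, and it gives the code the value $1$. So every deontic consequence over $\Sfi$ has value $1$, which means that it is derivable over $\Sf$.
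\end{remark}

\section{Conclusions and Future Work}

Whichever consistent normal extension of $\Sf$ governs necessity, the deontic part of basic {\Mimamsa} deontic logic is determined by finitely many finite frames and is $\mathsf{coNP}$-complete. It equals the original one exactly for the bases contained in $\Sfi$.

Several questions remain. (i)~Our proof that $\HH(L)$ exists is not effective, and we do not know whether it can be computed from a finite axiomatisation of $L$. (ii)~Cor.~\ref{cor:inv} represents deontic parts by downward closed classes of pointed frames, but we have not described which classes occur. (iii)~Our proofs use that each demand of a type is met by a single accessible point and involves at most two obligations. It would be useful to know which further {\Mimamsa} principles preserve Thm.~\ref{thm:finite} and decidability over all bases.

\end{document}
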